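# Instance-Optimal Threshold Selection for Simultaneous Fairness in Two-Stage Recommender Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-stage recommender can treat a group of items fairly only if its first stage passes on enough relevant items from that group. Wang and Joachims gave two threshold selection rules that certify this from click data, one group at a time, and that approach the optimal thresholds asymptotically. In this paper, we ask how few candidates suffice at a finite sample size when all groups must be protected together. We propose the *proportional rule*, which repeatedly redistributes the failure probability according to the current candidate counts. Its guarantee holds for all groups simultaneously. On every data set, it selects no more items from any group than the earlier rules do once they are corrected to give the same guarantee. Our main theorem shows that the rule is instance-optimal under position-based click models with propensities bounded away from one. For every distribution of queries and relevances, its expected candidate count nearly matches that of *any* fair rule, even one designed for that distribution, provided it has a constant factor more data. For disjoint groups, the constant does not depend on the number of groups. No fixed split of the failure probability has this property, whatever confidence bounds it uses.

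## 1 Introduction

Large recommender systems first retrieve a short list of candidates with a cheap model and then rank that list with an expensive one. An item missed in the first stage cannot be recovered in the second. Retrieval therefore limits how fair the final recommendations can be, while every additional candidate adds latency.

Wang and Joachims [16] formalized this trade-off. They retrieve the $t_g$ top-scored items from each group $g$, and choose $t_g$ from logged clicks so that the expected number of relevant items reaches a target. Their Theorems 4.1 and 4.2 show that a union rule and a monotone rule each reach the target of a given group with probability $1-\alpha$. They also bound the overshoot by data-dependent confidence widths, and show that the selected thresholds are eventually within one of the optimal ones.

Now consider a marketplace with thousands of sellers, each forming a group. A per-group guarantee allows many sellers to be treated unfairly. Dividing $\alpha$ evenly repairs this, but spends as much failure probability on a seller with two candidates at stake as on one with two thousand. Which sellers are expensive depends on the unknown distribution. The analysis in [16] also leaves open whether a different fair rule could select far fewer items from the same data.

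In this paper, we construct one rule that protects all groups and competes with every other rule that does so.

**Contributions.** The proportional rule is fair to all groups simultaneously and needs neither a clipping parameter nor positive propensities (Theorem 4.1 and Proposition 4.3). On every data set, it nearly matches the best split of a constant fraction of $\alpha$ chosen in hindsight (Proposition 4.2). Our main result is Theorem 4.6: with a constant factor more data, its expected candidate count is at most $1/(1-\alpha-10\epsilon)$ times that of any fair rule, at every distribution and every sample size. Relevances may be arbitrarily dependent across items and groups. The constant depends only on $\epsilon$, two parameters of the click model, and the overlap between groups.

Finally, we compare the rule with existing ones. It dominates the simultaneous versions of both rules in [16] group by group (Proposition 5.1), and it can outperform every fixed split of $\alpha$ by an unbounded factor (Proposition 5.2).

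## 2 Further Related Work

The monotone rule builds on risk-controlling prediction sets [2]. Learn then Test [1] treats risk control as multiple testing. Related methods address candidate pruning [10], two-stage retrieval [18], and several risks at once [8]. We are not aware of a result in this literature that compares a rule with all simultaneously valid rules at each distribution.

Our rule is a step-down procedure in the tradition of Holm [6], and its validity proof is the sequential rejection argument of Goeman and Solari [5]. Significance levels that depend on the size of a subtree appear in hierarchical testing [11, 12]. Our contribution is the optimality of such an allocation for candidate counts. Optimal familywise procedures are known for specified models and alternatives [4, 15]. In contrast, our rule is given no model of the relevances.

For each threshold we use the nonparametric likelihood ratio of Wang and Zhao [17], whose validity was recently proved by Ming et al. [13] and by Zhu and Duchi [19]. Related betting statistics are used in off-policy evaluation [9]. The closest optimality result is in [19]: for a single nonnegative mean, this test asymptotically detects every alternative that is detectable in Hellinger distance. That paper also gives a sharper test. Sharper tests for individual groups cannot remove the loss in Proposition 5.2.

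Our lower bound borrows sparse random alternatives from signal detection [3, 7]. It also matches the order of a divergence to two unequal error levels, an idea used in [14].

## 3 Simultaneous Fairness in the First Stage

We follow the setting of [16]. The items are covered by a collection $\mathcal G$ of $K$ possibly overlapping groups. A request consists of a query $Q$ and a binary relevance vector $\mathbf R=(R^j)_j$, drawn from an unknown distribution $P$. A fixed and possibly biased relevance model ranks the items of each group. Let $\mathrm{Top}_g(q,t)$ be the first $t$ items of group $g$ for query $q$, and let
$$U_g(t)=\mathbb E\sum_{j\in \mathrm{Top}_g(Q,t)}R^j .$$

Each group has a target $U_g^\star>0$ and a largest allowed threshold $t_g^{\max}$. Let $t_g^\star$ be the smallest $t\in\{1,\dots,t_g^{\max}\}$ with $U_g(t)\ge U_g^\star$, or $t_g^{\max}$ if there is none. The cost of a threshold vector $\mathbf t$ is its *candidate count* $|\mathbf t|=\sum_g t_g$. For disjoint groups, this is the size of the candidate set.

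The data are $m$ i.i.d. triples $(Q_i,\mathbf C_i,\mathbf p_i)$. A click is $C^j=O^jR^j$, where $O^j$ indicates that the user observed item $j$. The propensity $p^j=\Pr(O^j=1\mid Q,\mathbf R)$ is known and may be zero.

**Definition 3.1.** Let $\alpha\in(0,1)$. A possibly randomized rule $\hat{\mathbf t}$ is *$\alpha$-fair* if, for every $P$,
$$\Pr\big(\hat t_g\ge t_g^\star\ \text{ for all } g\in\mathcal G\big)\ge1-\alpha .$$

When $U_g(t_g^{\max})\ge U_g^\star$, as assumed in [16], this event says exactly that $U_g(\hat t_g)\ge U_g^\star$ for all groups. A group whose target is unattainable receives its largest threshold. The rules of [16] are $\alpha$-fair when run with failure probability $\alpha/K$.

## 4 A Fair and Instance-Optimal Threshold Selection Rule

We first define and analyze the rule for generic p-values. We then obtain p-values from clicks and compare the resulting rule with all fair rules.

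### 4.1 The Proportional Rule

Suppose we have statistics $\hat\alpha_g(t)\in[0,1]$, with $\hat\alpha_g(t_g^{\max})=0$, that satisfy two conditions.

- **(P1)** $\hat\alpha_g(t)$ is nonincreasing in $t$.
- **(P2)** If $t<t_g^{\max}$ and $U_g(t)\le U_g^\star$, then $\Pr(\hat\alpha_g(t)\le z)\le z$ for all $z>0$.

At a threshold vector $\mathbf t$, we give group $g$ the budget
$$B_g(\mathbf t)=\frac\alpha2\left(\frac1K+\frac{t_g-1}{|\mathbf t|-K}\right),\qquad\text{where } 0/0:=0 .$$
Half of $\alpha$ is split evenly. The other half is split in proportion to the number of candidates that each group could still drop.

> **Algorithm 1: Proportional Threshold Selection**
> 1. Set $t_g=t_g^{\max}$ for every group $g$.
> 2. While some $g$ has $t_g>1$ and $\hat\alpha_g(t_g-1)\le B_g(\mathbf t)$, decrease one such $t_g$ by one.
> 3. Return $\hat{\mathbf t}=\mathbf t$.

The algorithm makes fewer than $\sum_g t_g^{\max}$ updates. It returns an ordinary threshold policy, so retrieval at serving time is unchanged.

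**Theorem 4.1.** *Under (P2), the proportional rule is $\alpha$-fair.*

*Proof.* The budgets $B_g(\mathbf t^\star)$ are deterministic and sum to at most $\alpha$. So, with probability at least $1-\alpha$, every group with $t_g^\star>1$ satisfies $\hat\alpha_g(t_g^\star-1)>B_g(\mathbf t^\star)$.

On this event, the algorithm maintains $\mathbf t\ge\mathbf t^\star$. Indeed, if $\mathbf t\ge\mathbf t^\star$ and $t_g=t_g^\star>1$, then $B_g(\mathbf t)\le B_g(\mathbf t^\star)<\hat\alpha_g(t_g-1)$, so $t_g$ is not decreased. ∎

### 4.2 Finite-Sample Near-Optimality Gaps

Choosing a split of the failure probability after seeing the p-values is not valid in general. The proportional rule nevertheless competes with every such choice.

**Proposition 4.2.** *Assume (P1). For every data set and every threshold vector $\mathbf t$ with $\rho:=\frac2\alpha\sum_g\hat\alpha_g(t_g)<1$,*
$$|\hat{\mathbf t}|\le\frac{|\mathbf t|}{1-\rho}.$$
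*Moreover, $\hat\alpha_g(t)\le\alpha/(2K)$ implies $\hat t_g\le t$.*

*Proof.* Let $S=|\hat{\mathbf t}|-K$. If $\hat t_g>t_g$, then (P1) and the stopping condition give
$$\hat\alpha_g(t_g)\ge\hat\alpha_g(\hat t_g-1)>\frac{\alpha}{2K}+\frac{\alpha(\hat t_g-1)}{2S}.$$
This proves the second claim. It also gives $\hat t_g-1\le 2S\hat\alpha_g(t_g)/\alpha$ for these groups. All other groups have $\hat t_g-1\le t_g-1$. Summing yields $S\le|\mathbf t|-K+\rho S$, which implies the first claim. ∎

### 4.3 P-Values from User Feedback

Let $Z_i^{g,t}=\sum_{j\in\mathrm{Top}_g(Q_i,t)}C_i^j/p_i^j$ be the unclipped inverse propensity estimate for request $i$. For $t<t_g^{\max}$, define
$$\hat\alpha_g(t)=\inf_{b\ge0}\ \prod_{i=1}^m\frac{1+bU_g^\star}{1+bZ_i^{g,t}}. \tag{1}$$
From now on, the proportional rule uses these p-values.

**Proposition 4.3.** *The statistics in (1) satisfy (P1) and (P2).*

*Proof.* (P1) holds because $Z_i^{g,t}$ is nondecreasing in $t$. For (P2), we use the following result ([13, Theorem 3.3]; [19, Theorem 3.1]). If $X_1,\dots,X_m$ are independent and nonnegative with means at most one, then for all $z>0$,
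$$\Pr\Big(\sup_{s\in[0,1]}\prod_i(1-s+sX_i)\ge1/z\Big)\le z .$$
Since $\mathbb EZ_i^{g,t}\le U_g(t)$, it applies to $X_i=Z_i^{g,t}/U_g^\star$. Substituting $s=bU_g^\star/(1+bU_g^\star)$ gives (P2). ∎

To measure the power of these tests, define for $u\in[0,1]$ and $\ell>0$
$$\psi_{g,t}(u)=\sup_{b\ge0}\left\{-\ln\mathbb E\left[\Big(\frac{1+bU_g^\star}{1+bZ^{g,t}}\Big)^{u}\right]\right\},\qquad \beta_{g,t}(\ell)=\inf_{u\in[0,1]}e^{u\ell-m\psi_{g,t}(u)}\le 1 .$$
Markov's inequality applied to $\hat\alpha_g(t)^u$ gives
$$\Pr\big(\hat\alpha_g(t)>e^{-\ell}\big)\le\beta_{g,t}(\ell). \tag{2}$$

For example, suppose the propensities are positive and $\Delta=U_g(t)-U_g^\star>0$. Using $1/(1+z)\le1-z+z^2$ and optimizing $b$, we get
$$\psi_{g,t}(1)\ge\frac{\Delta^2}{4\,\mathbb E[(Z^{g,t})^2]}. \tag{3}$$
Proposition 4.2 then gives $\Pr(\hat t_g>t)\le(2K/\alpha)e^{-m\psi_{g,t}(1)}$. The probability of overshooting $t$ thus decays exponentially, at a rate independent of $t_g^{\max}$.

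**Proposition 4.4.** *Let $\epsilon\in(0,1)$, and let $(w_g)$ be positive weights summing to one. Put*
$$\ell_g=\ln\frac{2}{\epsilon\alpha w_g},\qquad N_g(w_g)=1+\sum_{t=1}^{t_g^{\max}-1}\beta_{g,t}(\ell_g).$$
*Then $\mathbb E|\hat{\mathbf t}|\le\frac1{1-\epsilon}\sum_gN_g(w_g)$.*

*Proof.* Let $t_g=\min\{t:\hat\alpha_g(t)\le e^{-\ell_g}\}$. This random vector has $\rho\le\epsilon$, and (2) gives $\mathbb Et_g\le N_g(w_g)$. Apply Proposition 4.2. ∎

Neither $\epsilon$ nor the weights are inputs to the rule, so the analysis may choose them using $P$.

### 4.4 Instance-Optimality Analysis

The results so far hold for any observation model. To compare with all fair rules, we use a position-based model.

**Assumption 4.5.** Given $(Q,\mathbf R)$, the observations $O^j$ are independent, and each propensity is a fixed function $p^j(Q)$ of the query. There are $\nu\ge2$ and $\kappa\ge1$ such that, for every $g$ and $q$, the propensities of the items in $\mathrm{Top}_g(q,t_g^{\max})$ are at most $1-1/\nu$ and sum to at most $\kappa$.

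Thus $\kappa$ bounds the expected number of a group's candidates that a user observes. For propensities $1/(1+\text{rank})$ and $t_g^{\max}=50$, we can take $\nu=2$ and $\kappa=4$.

We also partition $\mathcal G$ into $L$ *families*, each consisting of pairwise disjoint groups. Disjoint groups have $L=1$. Groups defined by the values of $L$ attributes form $L$ families.

**Theorem 4.6.** *Under Assumption 4.5, let $\epsilon\in(0,1/10]$ and*
$$m\ \ge\ 264\,\nu^3\kappa^2\epsilon^{-2}\ln(L/\epsilon)\cdot m_0 .$$
*Let $\hat{\mathbf t}$ be the proportional rule on $m$ requests, and let $\tilde{\mathbf t}$ be any $\alpha$-fair rule on $m_0$ requests. Then, for every distribution $P$,*
$$(1-\alpha-10\epsilon)\ \mathbb E|\hat{\mathbf t}|\ \le\ \mathbb E|\tilde{\mathbf t}| .$$

The required ratio $m/m_0$ does not depend on $K$, $\alpha$, $P$, the targets, or the smallest propensity. The competitor may use the queries, exploit dependence between groups, and be designed for $P$. It only has to remain fair at other distributions.

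The term $\alpha$ cannot be removed from the theorem. If no item is ever relevant, our rule returns the largest thresholds, whereas a fair competitor may return all ones with probability $\alpha$.

The proof is in Appendix A. For each group and threshold, we randomly delete relevance until the threshold no longer exceeds its target. We show that this deletion is hard to detect whenever test (1) is weak. We then delete relevance in a sparse random set of groups. A competitor that selects too few items cannot avoid all of these groups, and so cannot be fair.

## 5 Comparison with Existing Rules

### 5.1 Can the union or monotone rule select fewer items?

Both rules in [16] use an empirical Bernstein bound with a clipping parameter $\lambda$. Under the same fairness requirement, no choice of $\lambda$ improves on the proportional rule.

**Proposition 5.1.** *Run the union and monotone rules with the confidence bound of [16, Proposition 4.6] and failure probability $\alpha/K$. For every data set with $m>1$, every $\lambda>0$, and every group $g$,*
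$$\hat t_g\le\min\{\hat t_g^{\mathrm{union}},\hat t_g^{\mathrm{mono}}\}.$$

If only a per-group guarantee is wanted, we can run Algorithm 1 on each group separately. The case $K=1$ then shows that it dominates the original, uncorrected rules.

### 5.2 Would better confidence bounds be enough?

Say that a rule has a *fixed split* if there are constants $\alpha_g$ with $\sum_g\alpha_g\le\alpha$ such that $\Pr(\tilde t_g<t_g^\star)\le\alpha_g$ for all $g$ and $P$. This includes any weighted Bonferroni correction of the monotone rule, with any valid confidence bound.

**Proposition 5.2.** *Let $k,c\ge1$ be integers and $K\ge4(8k/\alpha)^{24c}$. There are a problem with $K$ disjoint groups and $\nu=\kappa=2$, and a sample size $m$, with the following property. For every fixed-split rule $\tilde{\mathbf t}$ on $cm$ requests, some $P$ satisfies*
$$\mathbb E|\tilde{\mathbf t}|\ge\frac k{16}\,\mathbb E|\hat{\mathbf t}|,$$
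*where $\hat{\mathbf t}$ is the proportional rule on $m$ requests.*

So, at fixed $\alpha$, a fixed split needs $\Omega(\ln K)$ times more data to come within any constant factor of the proportional rule.

## 6 Conclusion

Splitting the failure probability in proportion to the remaining candidates protects all groups at once. The resulting rule dominates the union and monotone rules and, with a constant factor more data, nearly matches every fair rule at every distribution.

The optimality theorem has three limits. Its constant is large, and we do not claim that its dependence on $\nu$, $\kappa$, $\epsilon$, or $L$ is tight. It excludes items observed with certainty, such as the top position in the simulations of [16], although Sections 4.1–4.3 and 5.1 cover that case. For overlapping groups, it concerns $\sum_gt_g$ rather than the size of the union of the selected items. We have not evaluated the rule empirically.

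## A Proof of Theorem 4.6

A *pair* is $x=(g,t)$ with $1\le t<t_g^{\max}$. The competitor *accepts* $x$ if $\tilde t_g\le t$. For a given pair, sums over $j$ range over $\mathrm{Top}_g(Q,t)$. For $u\in(0,1]$ and $z\ge0$, write
$$d_u(z)=1-u+uz-z^u\ge0 .$$

### A.1 Deleting relevance

**Lemma A.1.** *For each pair $x$, there are functions $\theta^j(Q)\in[0,1]$ such that $\mathbb E\sum_jR^j\theta^j\le U_g^\star$ and, for all $u\in(0,1]$,*
$$\mathbb E\sum_jR^jp^jd_u(\theta^j)\le(1+\kappa)\,\psi_x(u).$$

*Proof.* If $\mathbb E\sum_jR^j\mathbb 1\{p^j>0\}\le U_g^\star$, take $\theta^j=\mathbb 1\{p^j>0\}$. The left side is then zero, and $\psi_x\ge0$.

Otherwise, take $\theta^j=p^j/(p^j+b)$. By continuity, we can choose $b>0$ so that $\mathbb E\sum_jR^j\theta^j=U_g^\star$. Since $b\theta^j=p^j(1-\theta^j)$,
$$bU_g^\star=\mathbb E\sum_jR^jp^j(1-\theta^j). \tag{4}$$

Let $s=b/(1+\kappa)$ and $\phi(z)=1-(1+z)^{-u}$. Let $J=\sum_jC^j$ be the number of clicks. Concavity of $\phi$ gives
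$$\phi(sZ^x)\ge\sum_{j:C^j=1}\frac{\phi(Js/p^j)}{J}.$$
For $y>0$, the function $v\mapsto\phi(vy)/v=\int_0^y\phi'(vz)\,dz$ is decreasing and convex, because $\phi'$ is. Given $(Q,\mathbf R)$ and $C^j=1$, the mean of $J$ is at most $1+\kappa$. Jensen's inequality therefore yields
$$\mathbb E\phi(sZ^x)\ge\frac1{1+\kappa}\,\mathbb E\sum_jR^jp^j\big(1-(\theta^j)^u\big). \tag{5}$$

Finally, using $s$ in the definition of $\psi_x$,
$$\psi_x(u)\ge-\ln\big(1-\mathbb E\phi(sZ^x)\big)-u\ln(1+sU_g^\star)\ge\mathbb E\phi(sZ^x)-usU_g^\star .$$
Substituting (4) and (5) proves the lemma. ∎

To *thin* a pair $x$, multiply each $R^j$ with $j\in\mathrm{Top}_g(Q,t)$ by an independent $\mathrm{Bernoulli}(\theta^j(Q))$ variable. This produces another distribution of requests, under which $U_g(t)\le U_g^\star$.

### A.2 Likelihood ratios

Let $\mathcal F$ be generated by the queries and the *original* relevance vectors of the competitor's $m_0$ requests. We write $\Pr$ and $\mathbb E$ for the joint law, under $P$, of these variables, the clicks, and the competitor's internal randomness. We write $\Pr_x$ for the joint law when the clicks are generated after thinning $x$.

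The density $\Lambda_x=d\Pr_x/d\Pr$ has one factor for each request and each relevant item among the top $t$ of $g$. With that item's $p$ and $\theta$, the factor is
$$Y=\begin{cases}\theta&\text{if the item is clicked,}\\ (1-p\theta)/(1-p)&\text{otherwise.}\end{cases}$$
Given $\mathcal F$, the factors are independent with mean one.

Let $I$ be a set of pairs from distinct groups of one family. These pairs involve disjoint items, so the $\Lambda_x$, $x\in I$, are independent given $\mathcal F$. Thinning all of them gives a law $\Pr_I$ with density $\prod_{x\in I}\Lambda_x$. Fairness implies
$$\Pr\nolimits_I(\text{some pair in } I\text{ is accepted})\le\alpha. \tag{6}$$
To see this, additionally set the whole relevance vector to zero with probability $\xi>0$. Every pair in $I$ then has $U_g(t)<U_g^\star$, so accepting it violates Definition 3.1. The law of the data changes by at most $m_0\xi$ in total variation, and we let $\xi\to0$.

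**Lemma A.2.** *Let $u\in(0,1/2]$, $r=1/(\nu\kappa)$, and $D=\nu^2\sum_{i\le m_0}\sum_jR_i^jp_i^jd_u(\theta_i^j)$. Then $\mathbb ED\le2\nu^2\kappa m_0\psi_x(u)$, and*

1. $\mathbb E[\Lambda_x^u\mid\mathcal F]\ge e^{-D}$,
2. $\mathbb E[\Lambda_x\ln\Lambda_x]\le2\,\mathbb ED/u$,
3. $\mathbb E[\Lambda_x^{1+r}]\le\exp(2\,\mathbb ED/u)$.

*Proof.* The bound on $\mathbb ED$ follows from Lemma A.1 and $\kappa\ge1$.

We have $d_u(1)=d_u'(1)=0$ and $d_u''(z)=u(1-u)z^{u-2}$. Hence $d_u(z)\ge u(1-u)(z-1)^2/2$ for $z\le1$, and the reverse inequality holds for $z\ge1$. For one factor, conditionally on $\mathcal F$,
$$1-\mathbb EY^u=p\,d_u(\theta)+(1-p)\,d_u\Big(1+\frac{p(1-\theta)}{1-p}\Big)\le\Big(p+\frac{p^2}{1-p}\Big)d_u(\theta)\le\nu p\,d_u(\theta).$$
Also $\mathbb EY^u\ge1-p\ge1/\nu$. Since $-\ln z\le(1-z)/z$, we get $-\ln\mathbb EY^u\le\nu^2p\,d_u(\theta)$. Multiplying over factors proves claim 1.

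Next, $\mathbb EY^2=1+p(1-\theta)^2/(1-p)$. Therefore $\mathbb E[\Lambda_x^2\mid\mathcal F]\le e^H$, where
$$H=\nu\sum_{i,j}R_i^jp_i^j(1-\theta_i^j)^2\le\frac{4D}{\nu u}\le\frac{2D}u .$$
Jensen's inequality under $\Pr_x(\cdot\mid\mathcal F)$ gives $\mathbb E[\Lambda_x\ln\Lambda_x\mid\mathcal F]\le H$, which proves claim 2. It also gives $\mathbb E[\Lambda_x^{1+r}\mid\mathcal F]\le e^{rH}$.

The variable $rH$ is a sum of $m_0$ independent terms in $[0,1]$, and $e^z\le1+2z$ on that interval. So $\mathbb Ee^{rH}\le e^{2r\mathbb EH}\le e^{\mathbb EH}$, which proves claim 3. ∎

### A.3 The lower bound

We may assume $\alpha+10\epsilon<1$.

**Choice of weights.** Under Assumption 4.5, $\Pr(Z^x=0)>0$. Hence $\psi_x$ is bounded and $\beta_x(\ell)>0$. Moreover, $\ln\beta_x(\ell)$ is 1-Lipschitz in $\ell$. Thus each $N_g$ in Proposition 4.4 is continuous, with values in $[1,t_g^{\max}]$.

The map $w\mapsto\big(N_g(w_g)/\sum_{g'}N_{g'}(w_{g'})\big)_g$ preserves the compact convex set of probability vectors whose entries are at least $1/\sum_gt_g^{\max}$. By Brouwer's theorem, it has a fixed point $w$. Fix these weights, and write
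$$\beta_x=\beta_x(\ell_g),\qquad N=K+\sum_x\beta_x,\qquad\tilde\beta_x=\Pr(\tilde t_g>t).$$
Then $N_g(w_g)=w_gN$, and Proposition 4.4 gives $(1-\epsilon)\mathbb E|\hat{\mathbf t}|\le N$. It therefore suffices to show
$$\mathbb E|\tilde{\mathbf t}|=K+\sum_x\tilde\beta_x\ \ge\ (1-\alpha-9\epsilon)N. \tag{7}$$

**Parameters.** Put
$$\eta=\frac\epsilon L,\qquad a=\frac1{16\nu\kappa+1},\qquad\zeta=\frac{\epsilon^2}{4\ln(1/\eta)},\qquad\delta_g=e^{-a\ell_g}.$$
The condition on $m$ implies $4\nu^2\kappa m_0/(am)\le\zeta$. For each pair, let
$$h_x=\ln\frac1{\eta\beta_x},\qquad u_x=\min\Big\{\frac12,\frac{h_x}{a\ell_g}\Big\}.$$
By the definition of $\beta_x$, we have $m\psi_x(u_x)\le u_x\ell_g+\ln(1/\beta_x)\le2h_x/a$. So the variable $D_x$ of Lemma A.2, with $u=u_x$, satisfies
$$\mathbb ED_x\le\zeta h_x. \tag{8}$$
We divide the pairs into three cases.

**Case 1: $u_x=1/2$.** By Lemma A.2 and (8), $\mathrm{KL}(\Pr_x\|\Pr)\le4\zeta h_x=\epsilon y$, where $y=\epsilon h_x/\ln(1/\eta)$. Apply the Donsker–Varadhan inequality to $y\mathbb 1\{\tilde t_g>t\}$ and use (6):
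$$y(1-\alpha)\le\epsilon y+\ln\big(1+(e^y-1)\tilde\beta_x\big)\le\epsilon y+ye^y\tilde\beta_x .$$
Since $e^{-y}=e^{-\epsilon}\beta_x^{\epsilon/\ln(1/\eta)}\ge(1-\epsilon)\beta_x$, we obtain
$$\tilde\beta_x\ge(1-\alpha-2\epsilon)\beta_x. \tag{9}$$

**Preparation for $u_x<1/2$.** Here $\delta_g^{u_x}=\eta\beta_x$, so $\delta_g\le\eta^2\beta_x^2$. Consequently $\alpha w_g=(2/\epsilon)\delta_g^{1/a}\le\delta_g^{16\nu\kappa}$, and
$$\min\{\alpha,w_g\}\le\delta_g^{8\nu\kappa}\le\delta_g^{16}. \tag{10}$$

Let $F_x=\{\Lambda_x\ge\delta_g\}$ be the event that the clicks leave the thinned distribution plausible. By (8) and Markov's inequality, with probability at least $1-\epsilon$,
$$D_x\le\zeta h_x/\epsilon\le\epsilon+\tfrac12\ln(1/\beta_x).$$
Since $2u_x<1$, we have $\mathbb E[\Lambda_x^{2u_x}\mid\mathcal F]\le1$. On the event above, Lemma A.2 and Cauchy–Schwarz thus give
$$(1-\epsilon)\sqrt{\beta_x}\le\mathbb E[\Lambda_x^{u_x}\mid\mathcal F]\le\eta\beta_x+\sqrt{\Pr(F_x\mid\mathcal F)} .$$
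Hence $\Pr(F_x\mid\mathcal F)\ge(1-4\epsilon)\beta_x$ on that event, and
$$\mathbb E\big(\beta_x-\Pr(F_x\mid\mathcal F)\big)_+\le5\epsilon\beta_x. \tag{11}$$

**Case 2: $u_x<1/2$ and $\alpha\le w_g$.** By (6) and (10),
$$\Pr(F_x,\ \tilde t_g\le t)\le\alpha/\delta_g\le\delta_g\le\epsilon\beta_x .$$
Together with (11), this gives
$$\tilde\beta_x\ge(1-6\epsilon)\beta_x. \tag{12}$$

**Case 3: $u_x<1/2$ and $w_g<\alpha$.** We treat these pairs one family at a time. Let $\mathcal X$ be the set of such pairs in a family, and let $\mathcal X_g$ be those belonging to $g$. We consider only groups with $n_g=|\mathcal X_g|>0$. From (10), $\beta_x\ge\delta_g$, and $N_g(w_g)=w_gN$, these groups satisfy
$$\delta_g\le\eta^2,\qquad w_g^r\le\delta_g^8,\qquad w_g\le\delta_g^{16},\qquad n_g\le w_gN/\delta_g. \tag{13}$$

Draw a random set $I$ as follows. Independently for each group, choose at most one pair of $\mathcal X_g$, each with probability $\pi_g=1/(\delta_g^2N)$. This is possible because $n_g\pi_g\le w_g\delta_g^{-3}\le1/2$. The mixture $\overline\Pr$ of the laws $\Pr_I$ has density $\prod_gM_g$, where
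$$M_g=1+\pi_g\sum_{x\in\mathcal X_g}(\Lambda_x-1)\ge\tfrac12 .$$

*The mixture is close to the original law.* Lemma A.2 and (8) give $\mathbb E\Lambda_x^{1+r}\le e^{2\zeta a\ell_g}\le1/\delta_g$. Hence $\mathbb E|\Lambda_x-1|^{1+r}\le2/\delta_g$. By convexity, (13), and $r\le1/2$,
$$\mathbb E|M_g-1|^{1+r}\le\frac{2(n_g\pi_g)^{1+r}}{\delta_g}\le2w_g\,\delta_g^{\,8-3(1+r)-1}\le2w_g\delta_g^{5/2}\le w_g\epsilon^4 .$$
For $z\ge-1/2$, we have $0\le z-\ln(1+z)\le\min\{|z|,z^2\}\le|z|^{1+r}$. As $\mathbb EM_g=1$, it follows that
$$\mathrm{KL}(\Pr\|\overline\Pr)=\mathbb E\sum_g(M_g-1-\ln M_g)\le\epsilon^4 .$$
Pinsker's inequality bounds the total variation distance by $\epsilon^2$. Markov's inequality for the same sum gives $\Pr(\max_gM_g>2)\le\epsilon^4/(1-\ln2)\le4\epsilon^4$.

*The competitor rarely accepts many plausible pairs.* Let $G$ count the accepted pairs $x\in\mathcal X$ for which $F_x$ occurs, and let
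$$\mathcal E=\{G\ge\eta N,\ \max_gM_g\le2\}.$$
In the mixture, condition on $\mathcal F$, the clicks, and the internal randomness. The choices forming $I$ remain independent across groups, and $x\in I$ has conditional probability $\pi_g\Lambda_x/M_g$.

On $\mathcal E$, this probability is at least $1/(2\delta_gN)\ge1/(2\eta^2N)$ for every pair counted by $G$. The conditional probability that $I$ contains no accepted pair is then at most $e^{-1/(2\eta)}\le\epsilon$. Averaging (6) over $I$ gives $\overline\Pr(\mathcal E)\le\alpha+\epsilon$. Therefore
$$\Pr(G\ge\eta N)\le\alpha+\epsilon+\epsilon^2+4\epsilon^4\le\alpha+2\epsilon. \tag{14}$$

*There are many plausible pairs.* Let $A=\sum_{x\in\mathcal X}\mathbb 1_{F_x}$ and $\mu=\sum_{x\in\mathcal X}\beta_x$. Given $\mathcal F$, the groups contribute independently to $A$. By (13),
$$\mathrm{Var}(A\mid\mathcal F)\le\sum_gn_g^2\le N^2\sum_gw_g\delta_g^{14}\le\eta^2N^2 .$$
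Combining this with (11) gives $\mathbb E(\mu-A)_+\le5\epsilon\mu+\eta N$.

The number of pairs in $\mathcal X$ that are not accepted is at least
$$A-G\ \ge\ \mu\,\mathbb 1\{G<\eta N\}-(\mu-A)_+-\eta N .$$
Taking expectations and using (14),
$$\sum_{x\in\mathcal X}\tilde\beta_x\ge(1-\alpha-7\epsilon)\mu-2\eta N. \tag{15}$$

**Combining the cases.** Sum (9) and (12) over their pairs, and (15) over the $L$ families:
$$K+\sum_x\tilde\beta_x\ge K+(1-\alpha-7\epsilon)\sum_x\beta_x-2L\eta N\ge(1-\alpha-9\epsilon)N .$$
This is (7). ∎

## B Proof of Proposition 5.1

Fix $g$ and $t<t_g^{\max}$, and write $U=U_g^\star$ and $A=t\lambda$. Let $Y_i$ be $Z_i^{g,t}$ with each weight $1/p$ clipped at $\lambda$, so that $0\le Y_i\le\min\{A,Z_i^{g,t}\}$. Let $\bar Y$ and $V$ be the sample mean and the unbiased sample variance. The bound in [16] is
$$\hat U_g^-(t,\alpha')=\bar Y-\sqrt{\frac{2V\ln(2/\alpha')}m}-\frac{7A\ln(2/\alpha')}{3(m-1)} .$$
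Each earlier rule returns either $t_g^{\max}$ or a threshold with $\hat U_g^-(t,\alpha')\ge U$ for some $\alpha'\le\alpha/K$. By Proposition 4.2, it suffices to show that this inequality implies $\hat\alpha_g(t)\le\alpha'/2$.

Put $c=\ln(2/\alpha')/m$, $\Delta=\bar Y-U$, and $A'=7A/3$. The inequality gives $\sqrt{2Vc}+A'c\le\Delta\le A-U$. In particular, $U<A$ and $c\le\Delta/A'$. Hence
$$\begin{aligned}(\Delta-Uc)^2-2Vc&\ge(\Delta-Uc)^2-(\Delta-A'c)^2\ \ge\ c(A'-U)(\Delta-Uc)\\&\ge c\Delta\,\frac{(A'-U)^2}{A'}\ \ge\ c\Delta(A'-2U)\ \ge\ 2c\Delta^2 .\end{aligned}$$
So $\Delta\ge\sqrt{2Wc}+Uc$, where $W=V+\Delta^2\ge\frac1m\sum_i(Y_i-U)^2$.

For $\tau\in[0,1)$ and $z\ge-\tau$, we have $\ln(1+z)\ge z-z^2/(2(1-\tau))$. Take $b=\sqrt{2c/W}$, $\tau=bU/(1+bU)$, and $z=b(Y_i-U)/(1+bU)$. Then
$$\frac1m\sum_i\ln\frac{1+bY_i}{1+bU}\ge\frac{b\Delta-b^2W/2}{1+bU}\ge\frac{2c+bUc-c}{1+bU}=c .$$
Since $Z_i^{g,t}\ge Y_i$, we conclude that $\hat\alpha_g(t)\le e^{-mc}=\alpha'/2$. ∎

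## C Proof of Proposition 5.2

There is a single query. Each group has $T=kK$ items, with $t_g^{\max}=T$ and $U_g^\star=1/4$. Its first two items have propensity $1/2$, the others have propensity $1/T$, and observations are independent. Let $\Delta^2=8\ln(8k/\alpha)/m$, with $m$ large enough that $\Delta\le3/4$.

Given a fixed-split rule, choose a group $g_0$ with $\alpha_{g_0}\le\alpha/K$. Under $P$, the first item of $g_0$ is relevant with probability $1/4+\Delta$, and the second item of every other group is always relevant. All remaining items are irrelevant.

Apply Proposition 4.4 with $\epsilon=1/2$, $w_{g_0}=1/2$, and equal weights on the other groups. Every pair has $\mathbb E[(Z^{g,t})^2]\le2$, so (3) gives
$$\beta_{g_0,t}(\ell_{g_0})\le(8/\alpha)e^{-m\Delta^2/8}=1/k .$$
Thus $N_{g_0}\le1+K$. For the other groups, (3) gives $\psi_{g,t}(1)\ge9/128$ when $t\ge2$. So $N_g\le3$ once $m$ is large enough in terms of $k$, $K$, and $\alpha$. It follows that $\mathbb E|\hat{\mathbf t}|\le8K$.

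Let $P'$ be the same distribution with $\Delta=0$. The limiting argument for (6) gives $\Pr_{P'}(\tilde t_{g_0}<T)\le\alpha/K$. For one logged request, the $\chi^2$-divergence of $P$ from $P'$ is $16\Delta^2/7\le3\Delta^2$. By Cauchy–Schwarz,
$$\Pr\nolimits_P(\tilde t_{g_0}<T)^2\le\frac\alpha K\,e^{3cm\Delta^2}=\frac\alpha K\Big(\frac{8k}\alpha\Big)^{24c}\le\frac14 .$$
Hence $\mathbb E|\tilde{\mathbf t}|\ge T/2\ge(k/16)\,\mathbb E|\hat{\mathbf t}|$. ∎
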